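# Quantum Policy Evaluation under $\ell_p$ Conditioning: Polylogarithmic Only for $p=1,2,\infty$

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum policy evaluation stores a value function in the amplitudes of a quantum state. It promises a cost polylogarithmic in the number $N$ of state–action pairs when transitions are sparse and the Bellman equation is well conditioned. Bellman equations are naturally well conditioned in $\ell_\infty$, quantum solvers need $\ell_2$, and approximate dynamic programming uses the whole $\ell_p$ scale. We determine which of these norms suffice: a polylogarithmic quantum algorithm exists if and only if $p\in\{1,2,\infty\}$. At $p=1$ and $p=\infty$, classical sampling already achieves this. For every other fixed $p$, quantum algorithms need $2^{\Omega(\sqrt{\log N})}$ queries, and a classical algorithm matches this bound up to a factor $\log\log N$ in the exponent. The main step is a Kesten–Stigum threshold for quantum query algorithms, below which a dense subgraph cannot be followed through a locally tree-like graph.

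## 1 Introduction

The Q-Policy framework of Cherukuri, Lala and Yardi [1] aims to scale reinforcement learning (RL) by performing Bellman backups on an amplitude-encoded value function. It assumes sparse transitions and a spectral bound, which its authors explain as good conditioning of $I-\gamma P^\pi$. Their evaluation guarantee is stated in $\ell_2$ and their convergence analysis in $\ell_\infty$. The same two norms meet in the earlier quantum policy iteration of Cherrat, Kerenidis and Prakash [2]. Their Theorem 3.1 takes $\|P^\pi\|=1$ from row-stochasticity, which is valid in $\ell_\infty$ but not generally in $\ell_2$.

These norms can differ by a power of $N$, so the promised scalability depends on which one is meant. There is reason to hope that every intermediate norm works. Rollouts handle $\ell_\infty$, quantum linear solvers handle $\ell_2$, and the Bellman series has no negative coefficients to cancel. This would be useful because error propagation in RL is commonly analyzed in $L_p$ norms [3].

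We show that no intermediate norm works. Write $n=\lceil\log_2N\rceil$, and let the sparsity, the $\ell_p$ resolvent bound and the inverse accuracy be polynomial in $n$. The worst-case query complexity is as follows.

| Conditioning norm | Classical | Quantum |
|---|---|---|
| $p=1$ or $p=\infty$ | $\mathrm{poly}(n)$ | $\mathrm{poly}(n)$ |
| $p=2$ | at most $2^{\widetilde O(\sqrt n)}$ | $\mathrm{poly}(n)$ |
| every other fixed $p$ | $2^{\widetilde\Theta(\sqrt n)}$ | $2^{\widetilde\Theta(\sqrt n)}$ |

### Contributions and Scope

- **Quantum lower bound:** For every fixed $p\in(1,\infty)\setminus\{2\}$, policy evaluation needs $2^{\Omega(\sqrt n)}$ quantum queries, even with discount $1/2$ and known $0/1$ rewards.
- **A threshold for hidden subgraphs:** We hide a subgraph of in- and out-degree $c$ among trees of out-degree $a$ and in-degree $b$. No efficient quantum algorithm can follow it once $ab$ is polynomially larger than $c^4$. The exponent $4$ is sharp.
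- **Near-optimality:** A classical algorithm uses $2^{O(\sqrt n\log n)}$ queries.

**Scope and Positioning:** These are unconditional worst-case results about oracle access. They do not rely on the theorems of [1]. Complete proofs are in Appendix A.

## 2 Related Work

### 2.1 Quantum reinforcement learning

With a generative model, quantum algorithms give polynomial savings in accuracy, horizon and number of actions [4, 5]. They output a full table, so their cost is at least linear in the number of states. Amplitude encoding [1, 2] is meant to avoid that cost. Our lower bound concerns a single number and therefore also applies to such methods.

### 2.2 Sublinear-time linear solvers

Quantum linear solvers are polynomial in the Euclidean condition number [6, 7]. For general sparse systems they are exponentially faster than classical algorithms [8]. Classical local solvers exist for diagonally dominant systems [9, 10]. We know of no earlier superpolynomial quantum lower bound in terms of an $\ell_p$ condition number.

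### 2.3 Hidden graphs

Random vertex names go back to the welded-tree problem [11]. Hastings [12] introduced self-similar tree decorations that mislead classical exploration but have small operator norm. Gilyén, Hastings and Vazirani [13] used them to prove a classical lower bound of $\exp(n^{1/5-o(1)})$, and Hamoudi, Le Borgne and Sridhara [14] extended the approach to guided ground-state problems.

Our construction descends from theirs. Their instances are easy for quantum computers, however, and their lower bounds concern classical exploration. A quantum algorithm can erase the path it has taken, which is a known obstacle to lower bounds on such graphs [15]. We place no restriction on the algorithm.

### 2.4 Techniques

We use the hybrid argument [16] and the tensor construction from adversary composition [17, 18]. The condition $ab>c^4$ is the subcritical side of the Kesten–Stigum threshold [19], which also governs low-degree inference on trees [20]. Our classical algorithm randomizes the degree peeling used to orient sparse graphs [21].

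## 3 Background and Preliminaries

### 3.1 Policy Evaluation

Fix a policy and let $P=P^\pi$ be its row-stochastic transition matrix on $N$ state–action pairs. For reward $r$, discount $\gamma<1$ and initial distribution $\mu$, the value function and return are
$$Q^\pi=(I-\gamma P)^{-1}r,\qquad J=\mu^{\mathsf T}Q^\pi .$$

Let $1/p+1/p'=1$, and let $\|\cdot\|_p$ also denote the induced matrix norm. A nonnegative matrix $C$ with row sums at most $\alpha$ and column sums at most $\alpha'$ satisfies the Schur bound
$$\|C\|_p\le\alpha^{1/p'}\alpha'^{\,1/p}.\tag{1}$$

### 3.2 Quantum Queries

Fix a $q$-query algorithm with measurements deferred. Let $\psi_t(G)$ be its state before query $t$ on oracle $G$, with $\psi_{q+1}(G)$ the final state. For a random sequence of vectors put
$$\|\phi\|=\max_t\big(\mathbb E\|\phi_t\|_2^2\big)^{1/2}.$$
Let $\Pi_Y$ project onto queries in a possibly random set $Y$. If two coupled oracles differ only on $Y$, the hybrid argument [16] gives
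$$\|\psi(G)-\psi(G')\|\le2q\,\|\Pi_Y\psi(G)\|.\tag{2}$$

## 4 Hidden Cores: Hard Environments for Policy Evaluation

### 4.1 Construction Overview

Every vertex has an integer height, and edges point from one height to the next. The graph has three parts.

1. **Core:** A random graph of degree $c$ carries every path from the start to the reward.
2. **Skeleton:** Trees raise the degrees to $a$ and $b$, so that core edges look like all the others.
3. **Timers:** Further finite trees make it hard to travel far, so that the skeleton can be truncated unnoticed.

By (1), trees with out-degree below $c^{p'}$ and in-degree below $c^p$ barely affect $\ell_p$ conditioning. Since $p+p'>4$ exactly when $p\ne2$, there is then room to take $ab\gg c^4$.

### 4.2 Parameters

Fix $p\in(1,\infty)\setminus\{2\}$. Constants may depend on $p$, and $k$ is a sufficiently large integer. Put
$$\beta=\max(p,p'),\qquad\delta=\tfrac1{10}\min(p-1,\ p'-1,\ p+p'-4)\le\tfrac1{10},$$
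$$c=\lceil k^{4/\delta}\rceil,\qquad a=\lceil c^{p'-\delta}\rceil+1,\qquad b=\lceil c^{p-\delta}\rceil+1.$$
Then
$$\min(a,b)-1\ge c^{1+9\delta},\qquad(a-1)(b-1)\ge c^{4+8\delta},\qquad a+b\le c^\beta.\tag{3}$$
Define three lengths and their sum:
$$i=\lfloor\rho k/\log_2c\rfloor,\quad j=\lceil2i/\delta\rceil,\quad\ell=\lceil2\beta(i+j)/\delta\rceil,\quad R=i+j+\ell.$$
Finally put
$$T=2R+4,\qquad M=(a+b)^{R+2},\qquad F=M^{12},\qquad W=M^{16}.$$
The constant $\rho>0$ is small enough that $W^6\le2^k$. Note that $c^i=2^{\Theta(k)}$.

### 4.3 The Core

A *random core* has heights $0,\dots,T$, with a prescribed number of vertices at each. Every vertex has $c$ out-slots and $c$ in-slots. Consecutive heights are joined by independent uniform matchings of prescribed sizes between their slots. Parallel edges are allowed, and unmatched slots are *free*.

The *standard core* has $W$ vertices at each height and $cW-F$ edges in each matching. A vertex of height $T/2$ is *regular* if the core vertices within undirected distance $R$ of it induce a tree and have no free slot.

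### 4.4 Completion and Timers

Put $\theta=(\ln k)/k$, $m=16\lceil7/\theta\rceil$ and $L=2km=O(k^2/\log k)$. Let $a_{k+1}=a$ and $a_h=\lceil a_{h+1}/(1-\theta)\rceil$, and define $b_h$ likewise. Then $a_1\le k^3a$ and $b_1\le k^3b$, so
$$a_1^{1/p'}+b_1^{1/p}\le c/2.\tag{4}$$

A *nucleus* is a finite layered graph with out-degrees at most $a$ and in-degrees at most $b$. Its *completion* is built in three steps.

1. Grow trees from it until every vertex has out-degree $a_1$ and in-degree $b_1$. The words *child* and *below* refer to moving away from the nucleus, whatever the edge direction.
2. At every vertex and for each $h\le k$, give a *level-$h$ timer* to $a_h-a_{h+1}$ children along out-edges and $b_h-b_{h+1}$ children along in-edges. No child gets two timers.
3. Delete every vertex lying at least $(2h-1)m$ steps below a level-$h$ timer.

The vertices with no timer at or above them form the *skeleton*. Each has $a$ outgoing and $b$ incoming skeleton edges, and all carry identical finite decorations. We identify each free core slot with one hanging skeleton edge.

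### 4.5 The Graph Oracle

Core vertices of heights $0$ and $T$ are *public* and have fixed names. The other vertices of a finite *window* $U$ get distinct uniformly random $\nu$-bit names, where $\nu$ is a sufficiently large multiple of $k^2$. Each vertex assigns its edges uniformly at random to $a_1$ out-ports and $b_1$ in-ports.

A query is a name and a port. The answer gives the height of the named vertex and the name of its neighbor at that port. Missing vertices and vertices outside $U$ are reported as $\bot$. For a vertex set $Y$, the projector $\Pi_Y$ covers all its ports.

The *minimal window* $U_0$ contains the vertices within distance $L+1$ of the nucleus. Let $G$ be the completed standard core with its minimal window.

## 5 Theoretical Analysis

### 5.1 Assumptions

- **(A1) Sparsity.** Every row and column of $P$ has at most $d$ nonzero entries. One query returns a whole row or column.
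- **(A2) Conditioning.** $\|(I-\gamma P)^{-1}\|_p\le\kappa$.
- **(A3) Known data.** The algorithm knows $\mu$, $r$, $\gamma$, $d$ and $\kappa$. Only queries to $P$ are counted.

The problem $\mathrm{PE}_p$ is to estimate $J$ within $\epsilon\|\mu\|_{p'}\|r\|_p$, with probability at least $2/3$. For $p=\infty$ this is ordinary evaluation with bounded rewards. For $p=2$ it is the accuracy of an overlap measurement on an amplitude encoding.

### 5.2 Truncation Is Invisible

**Theorem 5.1 (Invisible Truncation).** *Take the completion of a nucleus that has at most $W^2$ vertices and contains all public vertices, together with any additional components. Let $U\supseteq U_0$ have size at most $2^{\nu/2}$. For $q\le W$,*
$$\|\psi(U)-\psi(U_0)\|\le1/W,\qquad\|\Pi_{U\setminus U_0}\psi(U)\|\le1/W.$$

**Proof sketch.** Reading a level-$h$ timer requires a long path that avoids all lower-level timers. An adversary composition shows that each level doubles the cost.

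### 5.3 The Core Cannot Be Followed

**Theorem 5.2 (Hidden Core).** *Let $\mathrm{Reg}$ be the set of regular vertices. For $q\le W$,*
$$\|\Pi_{\mathrm{Reg}}\psi(G)\|=O(q^3c^{-\delta i})=q^3\,2^{-\Omega(k)}.$$

**Proof sketch.** Cut a ball out of the core and reconnect its branches in different combinations. The amplitude at the center is almost additive over the branches, because an algorithm entering through one branch cannot tell whether another is connected. The true core is a random subtree of the ball, so its amplitude is a random sum. The variance is small because $c\ll\min(a,b)$, and the mean is small because $c^4\ll ab$.

### 5.4 Quantum Complexity of Evaluation

**Theorem 5.3 (Quantum Lower Bound).** *Fix $p\in(1,\infty)\setminus\{2\}$. Every quantum algorithm for $\mathrm{PE}_p$ needs $2^{\Omega(\sqrt n)}$ queries. This holds with $\gamma=1/2$, $\epsilon=1/3$, $\kappa\le n$, $d=n^{O(1)}$ and rewards in $\{0,1\}$.*

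**Proof sketch.** An auxiliary string, shortened at each step, turns $G$ into a Markov chain with the required conditioning. Blocking the regular vertices removes almost all the return, and Theorem 5.2 shows that this goes undetected.

### 5.5 Classical Complexity of Evaluation

**Theorem 5.4 (Classical Upper Bound).** *Fix $p\in(1,\infty)$. If $d,\kappa,1/\epsilon\le n^{O(1)}$, a randomized classical algorithm solves $\mathrm{PE}_p$ with $2^{O(\sqrt n\log n)}$ queries.*

**Proof sketch.** Repeated squaring builds samplers for powers of $\gamma P$. After each squaring, $O(\sqrt n)$ rounds of degree peeling restore their normalization.

### 5.6 End-to-End Classification

**Theorem 5.5 (Classification).** *For fixed $p\in[1,\infty]$, the problem $\mathrm{PE}_p$ has a quantum algorithm with $\mathrm{poly}(n,d,\kappa,1/\epsilon)$ queries if and only if $p\in\{1,2,\infty\}$. For $p\in\{1,\infty\}$ the algorithm can be classical.*

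**Implication.** Only at $p=2$ can a quantum computer reach polylogarithmic cost where a classical one does not.

## 6 Discussion

The spectral assumption behind amplitude-encoded evaluation cannot be relaxed along the $\ell_p$ scale. Conditioning in $\ell_{2.01}$ is insufficient for every encoding and every variance-reduction scheme. The hard instances only ask whether a policy beats a known baseline, so the obstruction also affects policy comparison. Their matrices $I-\gamma P$ are strictly row diagonally dominant and have $\ell_p$ condition number $O(n)$, so the result applies to quantum linear solvers as well.

The exponent in $ab\gg c^4$ cannot be lowered. Suppose $a=b=c^\alpha$ with $1<\alpha<2$, and $c$ is a large enough power of $k$. Then (4) holds for $p=2$, and a quantum linear solver detects the blocked vertices with polynomially many queries.

## 7 Conclusion

We classified the $\ell_p$ conditioning assumptions that permit polylogarithmic quantum policy evaluation. Outside $p\in\{1,2,\infty\}$, the quantum and classical query complexities are both $2^{\widetilde\Theta(\sqrt{\log N})}$.

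# Technical Appendix

## A Proofs

### Proof of Theorem 5.1

Fix a tree hanging from the nucleus by a skeleton edge. Before deletion, its vertices are addressed by port sequences from its root. Give names to all addresses of length at most $L$. Condition on these names, on the ports of parent edges, and on everything outside the tree.

What remains random is the *arrangement* $\omega$, which specifies which child ports carry which timers. It is uniform and independent across addresses. Let $\tau_x(\omega)$ be the length of the shortest deleted prefix of address $x$, or $\infty$ if $x$ survives.

For a function $f$ on arrangements and a matrix $Z$ indexed by them, let $D_fZ$ be $Z$ with all entries satisfying $f(\omega)=f(\omega')<\infty$ set to zero. The removed part consists of diagonal blocks, so $\|D_fZ\|_2\le2\|Z\|_2$.

**Lemma A.1.** *For $0\le h\le k$, and arrangements down to any fixed depth at least $2hm$, there is a symmetric matrix $Z_h$ such that $0\preceq Z_h\preceq I$, $Z_h\mathbf1=\mathbf1$, and*
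$$\|D_{\tau_x}Z_h\|_2\le2^{-h}\quad\text{for every address }x\text{ of length }2hm.$$

*Proof.* We use induction on $h$, for both directions of the root's parent edge. Take $Z_0=I$.

Write $\omega=(\alpha,(\omega_u)_u)$, where $\alpha$ places the timers at depths $1,\dots,m$ and $\omega_u$ places those strictly below the depth-$m$ address $u$. Let $f_u(\alpha)$ be the first depth at which timers of level at most $h$ on the path to $u$ delete its descendants. Put $f_u=\infty$ if there is no such timer. On this path:

- timers of lower level delete at depth at most $2(h-1)m$;
- timers of level $h$ delete at a depth in $((2h-1)m,\,2hm]$;
- timers of higher level delete only beyond depth $2hm$.

**1. The outer matrix.** Put $s=m/16$. Let $E_t$ be conditional expectation over $\alpha$, given all its timers of level below $h$ and its level-$h$ timers down to depth $ts$. Set $Y=\frac1{16}\sum_{t=0}^{15}E_t$. We claim
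$$\|D_{f_u}Y\|_2\le1/4.\tag{5}$$

The matrix $Y$ is block diagonal in the lower-level timers. In a block where the path to $u$ has such a timer, $f_u$ is constant and finite, so $D_{f_u}Y=0$.

In any other block, let $S_t$ project onto the event that the first $ts$ path vertices have no level-$h$ timer. Then $S_t$ commutes with $E_t$, and $D_{f_u}E_t=D_{f_u}(S_tE_tS_t)$. Each path vertex independently has a level-$h$ timer with probability at least $\theta$. Hence
$$\|S_{t+1}E_t\|_2\le(1-\theta)^{s/2}\le1/32.$$
So $S_tE_tS_t$ is within $1/16$ of $(S_t-S_{t+1})E_t(S_t-S_{t+1})$. The latter matrices are contractions on orthogonal subspaces. Thus $\|D_{f_u}Y\|_2\le2(\frac1{16}+\frac1{16})$, proving (5).

**2. Composition.** Define the $(\alpha,\alpha')$ block of $Z_h$ as
$$Y(\alpha,\alpha')\bigotimes_u\begin{cases}I,&f_u(\alpha)=f_u(\alpha')<\infty,\\ Z_{h-1},&\text{otherwise.}\end{cases}$$
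Diagonalize each copy of $Z_{h-1}$. An eigenvalue $z\in[0,1]$ in factor $u$ multiplies $Y$ entrywise by
$$z+(1-z)\mathbf 1[f_u(\alpha)=f_u(\alpha')<\infty].$$
This multiplier is positive semidefinite with diagonal at most one. It therefore preserves positive semidefiniteness and does not increase the norm of any matrix. Hence $0\preceq Z_h\preceq I$, and clearly $Z_h\mathbf1=\mathbf1$.

**3. The norm bound.** Let $x$ pass through $u$. Let $\tau'(\omega_u)$ be the deletion depth, within the subtree of $u$, along the next $2(h-1)m$ steps of $x$. Consider a nonzero entry of $Z_h$.

If its two values of $f_u$ agree and are finite, then $\omega_u=\omega'_u$. Its two values of $\tau_x$ then agree and are finite. The same conclusion holds if its two values of $\tau'$ agree and are finite. In that case deletion occurs by depth $(2h-1)m$, and the lower-level timers of $\alpha$ and $\alpha'$ coincide.

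Thus $D_{\tau_x}Z_h=D_{\tau_x}D_{f_u}D_{\tau'}Z_h$. The factors other than $u$ are contractive multipliers, so
$$\|D_{\tau_x}Z_h\|_2\le2\,\|D_{f_u}Y\|_2\,\|D_{\tau'}Z_{h-1}\|_2\le2^{-h}.\qquad\square$$

Now run the algorithm with window $U_0$. View its state as a function of $\omega$, and put $Z=Z_k$. For each query $z$, the oracle operation $O_z$ depends on $\omega$ only through one $\tau_x$ with $|x|=L$. Therefore
$$\|[Z,O_z]\|_2=\|[D_{\tau_x}Z,O_z]\|_2\le2^{1-k}.$$
The initial state is fixed by $Z$, so $\|(I-Z)\psi\|\le2q\,2^{-k}$.

We also have $\|\mathbf 1[\tau_x=\infty]Z\|_2\le2^{-k}$. Hence the amplitude on surviving depth-$L$ vertices is at most $(2q+1)2^{-k}$. There are at most $W^3$ hanging trees, so the combined amplitude is at most $3W^{-7/2}$. Trees attached to the nucleus by a timed child have depth less than $L$ and lie wholly in $U_0$.

The names of $U\setminus U_0$ are uniform among those unused by this run. Their amplitude is at most $(2^{1-\nu/2})^{1/2}\le W^{-4}$. The two oracles differ only at these names and at the depth-$L$ vertices. Equation (2) and the triangle inequality give both claims. ∎

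### Proof of Theorem 5.2

Let $\mathcal T$ be the completion of a single vertex $y$ of height $T/2$. Root it at $y$, and write $|v|$ for depth.

A *branch* at a skeleton vertex $v\ne y$ with $|v|\le R$ is formed as follows. Select skeleton child edges so that $v$ has $c$ selected edges in each direction, counting its parent edge. Repeat at every selected child of depth at most $R$. The selected edges from depth $R$ to depth $R+1$ are the *exits*. A branch at $y$ is defined in the same way, without a parent edge.

Let the *host* be a random core whose sizes are those of the standard core, minus the vertices of one regular radius-$R$ ball and the edges meeting it. It has at least $F$ free slots on each side of each matching.

Start with the disjoint union of $\mathcal T$ and the completed host. To *activate* a branch, assign each exit $\{x,x'\}$, with $|x|=R$, a distinct uniformly random free host slot of the appropriate height and direction. Let $\{z,z'\}$ be that slot's hanging edge, with $z$ in the host. Replace these two edges by $\{x,z\}$ and $\{x',z'\}$, retaining port numbers. This *switch* changes four ports.

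All graphs below use the same names and the same window. The window consists of the vertices within distance $L+R+2$ of the host or of $y$ before any switch. It has size $2^{O(k^2)}$, so Theorem 5.1 applies.

**Planting.** Suppose we add a fixed forest of core vertices to the host and match all its remaining slots to uniformly random free slots. After random relabeling of nonpublic vertices and slots, the result is a random core with the enlarged sizes and with uniformly random marks at the forest's roots, conditioned on the marked neighborhoods reproducing that forest. Indeed, deleting the forest recovers the host and the attachments, and every host admits equally many attachments.

Our forests have no free slots and at most $M$ incident edges. For them the conditioning event has probability
$$1-O\big(M(F+M)/W\big)=1-O(M^{-3}).\tag{6}$$
To see this, expose the $O(M)$ relevant slots one at a time. Each is free with probability $O(F/W)$, and each leads to a previously seen vertex with probability $O(M/W)$.

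Put $\sigma=6q/\sqrt W$.

**Lemma A.2 (Few entrances).** *Activate branches at $s\ge1$ vertices other than $y$, none below another. Let $\mathrm{Out}$ be the part of $\mathcal T$ outside their subtrees. Then*
$$\|\Pi_{\mathrm{Out}}\psi\|\le\sigma\sqrt s.\tag{7}$$
*If there is one branch, rooted at $v$, then also*
$$\|\Pi_y\psi\|\le\sigma/\sqrt{K_v}.\tag{8}$$
*Here $K_v$ counts the skeleton vertices reached from the parent of $v$, moving away from $v$, by the same sequence of edge directions as $y$.*

*Proof.* Switch each root's parent edge with one more random free slot, joining the root to the host. Call the result $G'$. Its nucleus consists of the host and the branches, and $\mathrm{Out}$ lies in a separate component.

By planting and (6), the $s$ new core edges lie at independent uniform slots of a random core, conditioned on an event of probability at least $1/2$. Without conditioning, the minimal-window run is independent of these marks. Each mark selects any given edge with probability at most $2/W$. With conditioning, the amplitude on the ports of these edges is therefore at most $2\sqrt{s/W}$.

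All other changed ports are in the separate component. Theorem 5.1 and (2) give
$$\|\Pi_{\mathrm{Out}}\psi\|\le2q\big(2\sqrt{s/W}+2/W\big)+1/W\le5q\sqrt{s/W}.$$

For a single branch, $\mathrm{Out}$ is a hanging tree of the nucleus formed by the host and that branch. Its automorphisms act transitively on the $K_v$ specified vertices. Names and ports are uniform, so these vertices have equal expected query probabilities in the minimal window. Theorem 5.1 and $K_v\le M$ give (8). $\square$

Let $S$ be the set of skeleton vertices of $\mathcal T$ at depth $i+j$. For each $u\in S$, independently choose a uniformly random branch. Assign distinct random host slots to all exits. For a fixed $X\subseteq S$, let $\psi(X)$ be the run in which exactly the branches at $X$ are active. The norm $\|\cdot\|$ averages over all these choices. Define $\xi_u=\Pi_y\psi(\{u\})$.

**Lemma A.3 (Additivity).** *For every $X\subseteq S$,*
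$$\Big\|\Pi_y\psi(X)-\sum_{u\in X}\xi_u\Big\|\le\eta,\qquad\text{where }\eta=O\big(q^3|S|^{-5}/\sqrt W\big).$$

*Proof.* Fix distinct $u,u'\notin X$. Let $I_u$ and $I_{u'}$ be the disjoint sets of ports changed by their activation. Put
$$\phi_u=\psi(X\cup\{u\})-\psi(X),$$
$$\chi=\psi(X\cup\{u,u'\})-\psi(X\cup\{u\})-\psi(X\cup\{u'\})+\psi(X).$$
The four oracles have the form $O$, $O+D$, $O+D'$ and $O+D+D'$, where $D,D'$ are supported on $I_u,I_{u'}$. A query maps $\chi$ to $(O+D+D')\chi+D'\phi_u+D\phi_{u'}$. Thus
$$\|\chi\|\le2q\big(\|\Pi_{I_{u'}}\phi_u\|+\|\Pi_{I_u}\phi_{u'}\|\big).\tag{9}$$

The vector $\phi_u$ does not depend on the branch or host slots chosen for $u'$. By (3), any given edge below $u'$ is an exit with probability at most $c^{-9\delta\ell}$. Conditional on all other choices, any given host slot is used with probability at most $2M/F$.

By (7), or by Theorem 5.1 when no branch is active, $\phi_u$ has amplitude at most $2\sigma\sqrt{|S|}$ below $u'$. Consequently,
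$$\|\Pi_{I_{u'}}\phi_u\|\le2c^{-4\delta\ell}\sigma\sqrt{|S|}+\sqrt{2M/F}\,\|\phi_u\|.$$
The same observations and (2) give
$$\|\phi_u\|\le2q\big(\sigma\sqrt{|S|}+\sqrt{2M/F}\big)=O\big(q^2\sqrt{M/F}\big).$$

Our parameters satisfy $M/F=M^{-3}/\sqrt W$ and $M^{-3}\le c^{-4\delta\ell}\le|S|^{-8}$. So (9) yields $\|\chi\|=O(q^3|S|^{-7}/\sqrt W)$.

By telescoping, $\psi(X)-\psi(\emptyset)-\sum_{u\in X}(\psi(\{u\})-\psi(\emptyset))$ is a sum of $\binom{|X|}2$ such second differences. Finally, $\|\Pi_y\psi(\emptyset)\|\le1/W$ by Theorem 5.1. $\square$

To finish, fix the first $i$ levels of a branch at $y$. Let $V$ be its depth-$i$ vertices, so that $|V|\le(2c)^i\le c^{(1+\delta)i}$. Independently extend each $v\in V$ uniformly for $j$ more levels, obtaining $X_v\subseteq S$. Put
$$X=\bigcup_vX_v,\qquad\zeta_v=\sum_{u\in X_v}\xi_u.$$
Fix a time $t$, so that $\|\cdot\|$ is now a Hilbert-space norm. Independence gives
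$$\mathbb E_X\Big\|\sum_v\zeta_v\Big\|^2\le\sum_v\mathbb E_X\|\zeta_v\|^2+\Big\|\sum_v\mathbb E_X\zeta_v\Big\|^2.\tag{10}$$

**1. The variance.** Activating $X_v$ activates a single branch at $v$. Since $K_v\ge c^{(1+9\delta)(i-1)}$, equation (8) and Lemma A.3 give
$$\Big(\sum_v\|\zeta_v\|^2\Big)^{1/2}\le\sigma c^{-\delta i}+|S|\eta.$$

**2. The mean.** For a word $w$ of $j$ edge directions, let $S_{v,w}\subseteq S$ be the descendants of $v$ reached by $w$, and put $n_w=|S_{v,w}|$. Its members belong to $X_v$ with the same probability, which is at most $c^j/n_w$. They also share a common value $K_u=K_w$. Reversing a step exchanges $a$ and $b$, so
$$n_wK_w\ge\big((a-1)(b-1)\big)^{j-1}\ge c^{(4+8\delta)(j-1)}.$$

We can bound the sum over $S_{v,w}$ either by (7) and Lemma A.3, or term by term using (8). Therefore
$$\Big\|\sum_{u\in S_{v,w}}\xi_u\Big\|\le\min\Big(\sigma\sqrt{n_w}+\eta,\ \frac{\sigma n_w}{\sqrt{K_w}}\Big)\le\frac{\sigma n_w}{(n_wK_w)^{1/4}}+\eta.$$
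Summing over $v$ and $w$, and using $\delta j\ge2i$,
$$\Big\|\sum_v\mathbb E_X\zeta_v\Big\|\le\sigma\,c^{(1+\delta)i}(2c)^jc^{-(1+2\delta)(j-1)}+|S|\eta\le\sigma c^{-\delta i}+|S|\eta.$$

**3. Returning to the standard core.** We have $|S|\ge c^i$. By (10) and Lemma A.3, some $X$ of this form satisfies
$$\|\Pi_y\psi_t(X)\|=O\big(q^3c^{-\delta i}/\sqrt W\big).$$
For any such $X$, planting shows that the nucleus is a standard core, with $y$ a uniform vertex of height $T/2$, conditioned on $y$ being regular. Pass to the minimal window using Theorem 5.1. Multiplying the squared bound by $W$ bounds the expected total query probability on $\mathrm{Reg}$. ∎

### Proof of Theorem 5.3

Let $G^*$ be $G$ with a flag added to every answer at a regular vertex. By (2) and Theorem 5.2, an algorithm making $q\le c^{\delta i/5}$ queries distinguishes $G$ from $G^*$ with advantage $o(1)$. We convert both oracles into instances of $\mathrm{PE}_p$ with one action.

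**1. The chain.** Put $H=T+L+1$, $g=\lceil(2a_1/c)^p\rceil$ and $\lambda=1/(cg^{1/p})$. There is a main state $(v,z)$ for every name $v$ and every string $z$ over $[g]$ of length at most $2H$. Each main state has its own absorbing sink.

A main state is *live* if $v$ names an unflagged vertex and $|z|=H-\mathrm{height}(v)$. For each edge from $v$ to an unflagged $v'$, a live state moves with probability $2\lambda$ to $(v',z^-)$, where $z^-$ omits the last symbol of $z$. This is valid because $2\lambda a_1\le1$. All remaining probability goes to the state's sink. Take $\gamma=1/2$.

Let $\mu$ be uniform on the live states of public vertices at height $0$. Let $r$ be the indicator of the live states of public vertices at height $T$. These vectors are known, and
$$\|\mu\|_{p'}\|r\|_p=g^{-T/p}.$$
We have $n=\Theta(k^2)$ and $d\le a_1+b_1g+2=k^{O(1)}$. A row or column query can be simulated with $O(a_1+b_1)$ graph queries.

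**2. Conditioning.** Write the adjacency matrix as $A=A_{\rm core}+A_{\rm tree}$. Tree edges directed away from the core have in-degree at most one, and those directed toward it have out-degree at most one. By (1) and (4),
$$\|A_{\rm core}\|_p\le c,\qquad\|A_{\rm tree}\|_p\le c/2.$$
Each hanging tree is attached by one edge, so a directed walk that leaves the core never returns. Thus, entrywise,
$$A^t\le\sum_{t_1+t_2+t_3=t}A_{\rm tree}^{t_1}A_{\rm core}^{t_2}A_{\rm tree}^{t_3},$$
and $\|A^t\|_p\le4c^t$.

Erasing $t$ symbols has $\ell_p$ norm $g^{t/p}$. Every power of $\gamma P$ restricted to main states therefore has norm at most $4$, and powers beyond $2H$ vanish. The sink block is $I/2$, and the block leading to it is diagonal with norm at most $1/2$. Hence
$$\|(I-\gamma P)^{-1}\|_p=O(H)\le n.$$

**3. The gap.** The normalized return $Jg^{T/p}$ is the number of unflagged core paths from height $0$ to height $T$, divided by $Wc^T$.

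Completing the matchings would give exactly $Wc^T$ paths, and each of the $TF$ added edges would lie on $c^{T-1}$ of them. So the normalized return for $G$ is $1-o(1)$. For $G^*$ it is at most the fraction of irregular vertices at height $T/2$. By (6) and Markov's inequality, this is $o(1)$ with probability $1-o(1)$.

Solving $\mathrm{PE}_p$ with $\epsilon=1/3$ therefore distinguishes the two oracles. It requires
$$\Omega\big(c^{\delta i/5}/(a_1+b_1)\big)=2^{\Omega(k)}=2^{\Omega(\sqrt n)}$$
queries. Padding with absorbing states covers every sufficiently large $N$. ∎

### Proof of Theorem 5.4

Put $B=\gamma P$. By nonnegativity, $\|B^t\|_p\le\kappa$, and $\sum_{t\ge t_0}B^t\le(I-B)^{-2}/t_0$ entrywise. It suffices to estimate $\mu^{\mathsf T}B^tr$ for each $t<t_0=\lceil3\kappa^2/\epsilon\rceil$. Normalize so that $\|\mu\|_{p'}=\|r\|_p=1$.

A *piece* with label $(\alpha,\alpha')$ is a nonnegative matrix $C$ with two sampling procedures. The row procedure at $x$ returns $y$ with probability $C(x,y)/\alpha$. The column procedure at $y$ returns $x$ with probability $C(x,y)/\alpha'$. Otherwise they fail. The piece's *weight* is $w=\alpha^{1/p'}\alpha'^{\,1/p}$. Its *mass* $|C|$ is the sum of its entries, which bounds its norm.

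Composing procedures multiplies labels. A sum of at most $e$ pieces with the same label has that label multiplied by $e$.

**1. Splitting.** Let $K=2^{\lceil20\beta\rceil}$, and suppose $\|C\|_p\le\kappa$. Let $u_x$ be the probability that at least one of $K-1$ row calls at $x$ succeeds, and define $v_y$ likewise for columns. Split $C$ into the three matrices with entries
$$(1-u_x)C(x,y),\qquad u_x(1-v_y)C(x,y),\qquad u_xv_yC(x,y).$$

The first has label $(\alpha/K,\alpha')$: make $K$ row calls and return the answer if exactly one succeeds. The second similarly has label $(\alpha,\alpha'/K)$. All other factors are implemented by rejection, and each new procedure uses at most $2K$ old calls. The third, *dense*, piece retains its label and has mass at most
$$\kappa\|u\|_{p'}\|v\|_p\le\kappa\big(K|C|/\alpha\big)^{1/p'}\big(K|C|/\alpha'\big)^{1/p}=\kappa K|C|/w.$$

**2. Powering.** Let $s=\lceil\sqrt n\rceil$ and $\Lambda=2^s$, with $n$ large. We approximate each $B^t$ from below by a sum of $O(n^2)$ pieces of weight at most $\Lambda^{10}$, with labels that are powers of two. Both $I$ and $B$ have label $(\Lambda,\Lambda)$.

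Multiply the approximations for $\lfloor t/2\rfloor$ and $\lceil t/2\rceil$. This gives $O(n^4)$ pieces, each of weight at most $\Lambda^{20}$ and mass at most $N$. Split recursively while the weight exceeds $\Lambda^2$. All pieces remain entrywise below $B^t$, so their norms are at most $\kappa$.

A dense step divides the mass by at least $\Lambda$, and we discard a piece after $3s$ such steps. Any other step divides the weight by at least $2^{20}$, so it occurs at most $s$ times. There are at most $O(n^4)3^{4s}\le\Lambda^8$ terminal pieces.

Also discard those with $\min(\alpha,\alpha')\le2^{-3n}$. Every discarded piece has mass at most $2^{-2n}$, so the total loss in norm is at most $2^{-n}$. The remaining pieces have $O(n^2)$ possible labels. Merging equal labels restores the invariant.

Each of the $O(\log n)$ powering levels multiplies the query cost by $2(2K)^{4s}$. The final cost is $2^{O(\sqrt n\log n)}$, and the error is at most $2^{-n}(3\kappa)^{O(\log n)}$.

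**3. Readout.** For a piece $C$, put
$$f(x,y)=\frac{|\mu_x|^{p'}}{p'\alpha}+\frac{|r_y|^p}{p\alpha'}.$$
Mixing the row and column procedures draws $(x,y)$ with probability $f(x,y)C(x,y)$. Output $\mu_xr_y/f(x,y)$, or zero on failure. The mean is $\mu^{\mathsf T}Cr$, and Young's inequality bounds the output's absolute value by $w\le\Lambda^{10}$. Thus $2^{O(\sqrt n)}$ samples suffice for all pieces and all $t<t_0$. ∎

### Proof of Theorem 5.5

Necessity is Theorem 5.3. The positive cases use standard methods.

For $p=\infty$, we have $1/(1-\gamma)\le\kappa$, so truncated rollouts suffice.

For $p=2$, sparse access gives a block-encoding of $(I-\gamma P)^{-1}/(2\kappa)$ with error $\epsilon/(4\kappa)$, using $\mathrm{poly}(d,\kappa,\log(1/\epsilon))$ queries [7]. A Hadamard test between the normalized vectors $\mu$ and $r$ then estimates $J$.

For $p=1$, normalize so that $\|r\|_1=\|\mu\|_\infty=1$. Start one particle at a state $y_0$ drawn from $|r|$. A particle at $y$ independently creates a child at each $x$ with probability $\gamma P(x,y)$. The sum of $\operatorname{sign}(r_{y_0})\mu_x$ over all particles has mean $J$, and its absolute value is at most the total progeny.

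By (A2), the expected progeny $h(y)$ from any state is at most $\kappa$. By the law of total variance, each particle contributes at most $\sum_x\gamma P(x,y)h(x)^2\le\kappa^2$ to the variance of the progeny. The progeny therefore has second moment $O(\kappa^3)$, and polynomially many trials suffice. ∎

## B Assumption Justification and Discussion

**(A1) Sparsity.** Row and column access is the usual input for a sparse block-encoding. Row queries can simulate a quantum generative model, so the lower bound holds in that weaker model too.

**(A2) Conditioning.** This is the resolvent form of the spectral assumption in [1], with the norm specified.

**(A3) Known data.** Giving $\mu$ and $r$ for free shows that the lower bound does not come from data loading.

## C Limitations and Extensions

**Limitations.** A factor $\log n$ separates the exponents of Theorems 5.3 and 5.4, so speedups within that gap remain possible. The constants, including the exponent of the sparsity, deteriorate as $p$ approaches $1$, $2$ or $\infty$. The hard returns are small in absolute terms. This is unavoidable, since rollouts achieve inverse-polynomial absolute error.

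**Extensions.** It remains open whether constant sparsity suffices for the lower bound, and how close to $2$ the exponent $p=p(n)$ must be for polylogarithmic quantum evaluation to be possible.
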